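# On the Exact Power of GNNs for Satisfiable Boolean Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) bounded by the Weisfeiler-Leman (WL) hierarchy confuse some unsatisfiable formulas with satisfiable ones. We ask how far from satisfiable such a formula can be. For a class of Boolean constraints that includes Not-All-Equal SAT, hypergraph 2-coloring and balanced cardinality windows, we determine the answer exactly. It is the threshold of the basic semidefinite program (SDP), at every level from 3-WL up to polynomial dimension. The same threshold is optimal for all polynomial-time algorithms unless P = NP. This is a version of Raghavendra's theorem with perfect completeness. In particular, Zwick's $0.9122\ldots$-approximation for satisfiable NAE-3-SAT is optimal. The proof builds a nearly satisfying assignment whose faults always form bounded trees, and then repairs every fault.

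## 1 Introduction

Learning-based SAT solvers run a GNN on a graph that represents the formula (Selsam et al., 2019). Such a network gives equal outputs on graphs that the corresponding WL test cannot separate (Xu et al., 2019; Morris et al., 2019). Peltonen and Wattenhofer (2026) exhibit a satisfiable and an unsatisfiable formula that even $n$-WL confuses, and they study how the required expressivity varies between families of instances.

Their unsatisfiable formula becomes satisfiable after deleting a constant number of clauses. A network could therefore still be nearly right on every input. This leads to a quantitative question: *for a given kind of constraint, what can be guaranteed about an instance that looks satisfiable, and does more expressivity improve the guarantee?*

The same question is a central open problem for efficient algorithms. For *almost* satisfiable instances, the basic SDP is optimal by Raghavendra (2008) and the Unique Games Theorem (OpenAI, 2026a). That route gives no satisfiable instances, because satisfiable unique games are easy. Even for NAE-3-SAT, the ratio
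$$\alpha_{\rm Z}=\tfrac{3}{2\pi}\arccos(-\tfrac13)=0.9122\ldots$$
of Zwick (1998) was, to our knowledge, not known to be optimal.

Our main result removes this obstacle for *flexible* relations (Definition 3.1). Every SDP gap instance with an unbiased solution of value near 1 yields both WL-indistinguishability and NP-hardness, with a fully satisfiable instance on one side (Theorem 5.2). If the relations are also closed under complement, this gives the exact threshold (Theorem 6.2) and a dichotomy for promise problems (Corollary 6.3). In that case, neither a higher-order GNN nor any efficient architecture outside the WL hierarchy improves on the guarantee of 3-WL, the latter assuming P ≠ NP.

## 2 Preliminaries

**Boolean constraints.** A *language* $\Gamma$ is a finite set of Boolean relations. We write $r$ for the arity of the relation at hand, and in estimates for the largest arity. Negated literals are modeled by adding the corresponding relations. An *instance* $I$ is a nonempty multiset of constraints $C=R(x_1,\dots,x_r)$, each on distinct variables. The largest fraction of constraints satisfied by an assignment is $\mathrm{val}(I)$.

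A *target* is a finite set $B$ with a relation $R^B\subseteq B^r$ for each $R\in\Gamma$. We define $\mathrm{val}_B(I)$ using assignments into $B$ and the relations $R^B$. The ordinary value is a special case. $\Delta(B)$ is the simplex of distributions on $B$.

**Weisfeiler-Leman test.** The *factor graph* joins each constraint to its variables. Constraints are colored by relation and edges by position. Two instances are *$k$-WL indistinguishable* if their factor graphs are. We use the machine learning convention, in which $k$-WL corresponds to the bijective $k$-pebble game (Cai et al., 1992; Hella, 1996).

For lower bounds, it suffices that the duplicator wins with $rk$ pebbles on variables while preserving equalities and constraint multiplicities. Indeed, a constraint node is a tuple with a relation and a copy number, and bijections on tuples can be built one coordinate at a time. The same argument covers the literal-clause graph with negation edges, after each constraint is expanded into a fixed set of clauses.

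**The basic SDP.** A solution gives each variable $x$ orthogonal vectors $\mathbf v_{x,0},\mathbf v_{x,1}$, whose sum is a unit vector independent of $x$. It gives each constraint a distribution $\mu_C$ on $\{0,1\}^r$ with
$$\langle \mathbf v_{x_i,a},\mathbf v_{x_j,b}\rangle=\Pr_{\xi\sim\mu_C}[\xi_i=a,\ \xi_j=b].$$
Its value is $\mathbb E_C\,\mu_C(R)$, and $\mathrm{sdp}(I)$ is the optimum. A distribution is *unbiased* if each bit is uniform. A solution is unbiased if all $\mu_C$ are.

## 3 Flexible relations

A subset of the cube is *connected* if single-bit flips connect it.

**Definition 3.1.** A relation $R$ of arity $r\ge3$ is *flexible* if

1. fixing any one position to either value leaves a nonempty connected relation in which no other position is constant, and
2. some unbiased distribution has support exactly $R$.

It is *self-complementary* if it is closed under flipping all bits. In that case condition 2 is automatic. A language has these properties if all its relations do.

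For example, "at least $s$ and at most $t$ of $r\ge3$ literals are true" is flexible whenever $s<r/2<t$. This includes clauses and NAE constraints. It is self-complementary when $s+t=r$.

A *thaw order* for $\xi\in R$ is an ordering of the positions with the following property: for each position $i$, some tuple of $R$ differs from $\xi$ at $i$ and agrees with $\xi$ at all later positions.

**Lemma 3.2.** *In a flexible relation, every tuple has a thaw order. For each position $i$ and bit $a$, some tuple with $\xi_i=a$ has a thaw order starting with $i$, and some such tuple has one ending with $i$.*

*Proof.* Condition 1 implies that $R$ is connected and has no constant position. Suppose a proper subset $S$ of positions has been ordered. Walk in $R$ from $\xi$ until a position outside $S$ first changes, and append that position. Since $R$ has an edge in direction $i$, we can start with $i$ from either end of this edge. To end with $i$, run the procedure inside the restriction $\xi_i=a$ and then append $i$. ∎

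## 4 Related work

**Expressivity and counting logic.** Atserias and Dawar (2019) prove tight indistinguishability gaps for 3-XOR and 3-SAT, where the threshold is that of a random assignment. Tucker-Foltz (2024) studies unique games, and Dawar and Molnár (2025) treat satisfiable 2-to-2 games. SDP values are determined by a fixed level of the hierarchy (Dawar and Wang, 2017; Qian and Morris, 2026). Lemma 6.1 is a version of this known fact.

**Perfect completeness.** Tight NP-hardness on satisfiable instances is known for particular predicates, starting with Håstad (2001). Bhangale et al. (2022) began a general study. Braverman, Khot, Lifshitz and Minzer (2021) convert connected dictatorship tests into hardness, assuming the Rich 2-to-1 conjecture with perfect completeness. We do not assume that conjecture. Ordinary games with perfect completeness were recently shown to be hard, for 4-to-1 by Fei et al. (2026) and for 2-to-1 by OpenAI (2026b). Our NP-hardness results use the latter theorem. Our WL results do not.

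**Borrowed techniques.** The gadget in Appendix B and its rank analysis are due to OpenAI (2026a). We add the observation that it is stable at *every* point. Appendix D adapts their tables and decoding, which build on work of Khot, Minzer and Safra. The long-code composition follows Raghavendra (2008). Mixing noise rates goes back to Håstad (2001), and hiding an order across scales to Charikar et al. (2007). Thaw orders are related to the rearrangements of Semerjian (2008). The main new steps are the clocked test (Appendix A), the noise on thin coordinates (Appendix D), and the exact repair (Appendix E).

## 5 Indistinguishable families of instances

### 5.1 NAE-3-SAT

We start with the standard gap example.

**Observation 5.1.** *For every $\varepsilon>0$, some NAE-3-SAT instance without negations has value at most $\alpha_{\rm Z}+\varepsilon$ and an unbiased SDP solution of value at least $1-\varepsilon$.*

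*Proof.* Take three standard Gaussian vectors in high dimension with pairwise correlation $-1/3$. By Borell (1985), any 2-coloring of the space separates a given pair with probability at most $\arccos(-1/3)/\pi$. A satisfied NAE constraint separates exactly two pairs, so the value is at most $\alpha_{\rm Z}$.

Following Feige and Schechtman (2002), round directions to a fine finite net and discard the rare triples whose inner products are not close to $-1/3$. Shrink all inner products slightly by adding private orthogonal components. Each remaining triple then has an unbiased local distribution, which is almost entirely supported on NAE. ∎

The SDP is fooled by this instance, but a stronger test need not be. The next theorem makes any such gap hard for all the tests we consider.

### 5.2 From SDP gaps to satisfiable instances

**Theorem 5.2.** *Let $\Gamma$ be flexible, $B$ a target and $\varepsilon>0$. There is $\varepsilon'>0$ such that the following holds for every fixed instance $I$ with an unbiased SDP solution of value at least $1-\varepsilon'$.*

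1. *For all large $n$, there are $n$-WL indistinguishable instances $f,\tilde f$ of size $n^{O(1)}$ such that $f$ is satisfiable and $\mathrm{val}_B(\tilde f)\le\mathrm{val}_B(I)+\varepsilon$.*
2. *A deterministic polynomial-time reduction maps satisfiable 3-CNF formulas to satisfiable instances, and unsatisfiable ones to instances with $\mathrm{val}_B\le\mathrm{val}_B(I)+\varepsilon$.*

The proof is in Appendices A–E and has three stages.

First, we give each variable a hidden *clock* along with its truth value. In every constraint, the clocks list the variables in a thaw order. A variable can then be flipped by adjusting variables with smaller clocks, so the resulting cascade has bounded depth. We arrange that the clocks do not help a cheating assignment.

Second, we compose this test with a unique game whose intended labeling errs rarely around every vertex. An average-case guarantee would allow large regions of faults.

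Third, we unravel the instance into trees of bounded degree. We delete the few constraints near which *some* locally consistent labeling would have dense faults. All remaining faults lie in bounded trees, where the clocks let us repair them.

One consequence is a perfect-completeness form of the theorem of Austrin and Mossel (2009).

**Corollary 5.3.** *Let $R$ be flexible and support an unbiased pairwise independent distribution, and allow negated literals. Then satisfiable instances cannot be separated from instances of value at most $|R|/2^r+\varepsilon$ by any fixed WL level, and separating them is NP-hard.*

*Proof.* Let $I$ consist of all $2^r$ sign patterns of $R$ on the same variables. Then $\mathrm{val}(I)=|R|/2^r$, and the second moments of independent bits give an unbiased solution of value 1. ∎

## 6 Positive results and exact thresholds

**Lemma 6.1.** *Instances that are 3-WL indistinguishable have the same SDP value.*

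*Proof.* The indicator matrices of the stable colors of variable pairs span an algebra closed under transposition. Matching colors gives an isomorphism between the algebras of the two instances.

Let $X$ be the Gram matrix of a solution. Average each of its four blocks over pair colors, and average $\mu_C$ over constraint colors. The new matrix $X'$ is the orthogonal projection of $X$ onto the corresponding block algebra. Its negative part $N$ lies in that algebra, so $-\|N\|^2=\langle X',N\rangle=\langle X,N\rangle\ge0$. Hence $X'\succeq0$.

The conditions $X_{(x,0),(x,1)}=0$ and $\sum_{a,b}X_{(x,a),(y,b)}=1$ survive averaging. So does consistency with $\mu_C$, because $C\mapsto(x_i,x_j)$ maps a constraint color onto one pair color with fibers of equal size. The isomorphism carries this solution to the other instance. ∎

Define $s_\Gamma=\inf\{\mathrm{val}(I):\mathrm{sdp}(I)=1\}$.

**Theorem 6.2.** *Let $\Gamma$ be flexible and self-complementary, and let $\varepsilon>0$.*

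1. *Every instance that is 3-WL indistinguishable from a satisfiable one has value at least $s_\Gamma$.*
2. *For all large $n$, some instance of size $n^{O(1)}$ and value at most $s_\Gamma+\varepsilon$ is $n$-WL indistinguishable from a satisfiable one.*
3. *Separating satisfiable instances from those of value at most $s$ is in P for $s<s_\Gamma$, and NP-hard for $s_\Gamma<s<1$.*

*For NAE-3-SAT, with or without negations, $s_\Gamma=\alpha_{\rm Z}$.*

*Proof.* Part 1 follows from Lemma 6.1. Averaging an SDP solution with its complement makes it unbiased, so Theorem 5.2 gives part 2 and the hardness.

Theorem 5.2 and part 1 also show that $\mathrm{sdp}(I)\ge1-\varepsilon'$ implies $\mathrm{val}(I)\ge s_\Gamma-\varepsilon$. Solving the SDP to accuracy $\varepsilon'/3$ therefore gives the algorithm. For NAE-3-SAT, the same implication and Observation 5.1 give $s_\Gamma\le\alpha_{\rm Z}$. Hyperplane rounding gives the converse (Zwick, 1998). ∎

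Suppose that every satisfiable instance has $\mathrm{val}_B=1$. The *promise problem* for $(\Gamma,B)$ is to separate satisfiable instances from those with $\mathrm{val}_B<1$.

**Corollary 6.3.** *Let $\Gamma$ be flexible and self-complementary. Either the condition $\mathrm{sdp}=1$, and hence 3-WL, decides the promise problem, or the problem is NP-hard and needs polynomial WL dimension.*

*Proof.* If the condition does not decide it, some $I$ has $\mathrm{sdp}(I)=1>\mathrm{val}_B(I)$. Symmetrize the solution and apply Theorem 5.2. ∎

## 7 Conclusions and future work

For flexible self-complementary constraints, 3-WL, polynomial-dimensional WL and polynomial time give the same guarantee on satisfiable instances. The positive WL statement concerns expressivity and does not address learning.

This is not a classification of all Boolean languages. The proof needs unbiased SDP solutions, and it does not cover 2-clauses or rigid relations such as 1-in-3. Our instances also have large polynomial size. Whether linear size suffices remains open.

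## A A dictatorship test with clocks

Throughout the appendices, $\varepsilon$ is small and rational. Constants in $O(\varepsilon)$ depend only on $\Gamma$ and $B$.

A *state* is a pair of a bit and a clock from a finite ordered set. A tuple of states is *valid* for $R$ if its bits form a tuple $\xi\in R$, and its clocks are distinct and arrange the positions in a thaw order for $\xi$.

**Lemma A.1.** *Let $R$ be flexible and $\mu$ unbiased with support $R$. For all large $L$, there is a distribution on valid tuples $\omega\in(\{0,1\}\times[L])^r$ whose bits have law $\mu$ and in which each $\omega_i$ is uniform. Moreover, for some $c>0$ and all $i$ and $g$,*
$$\mathbb E\,\mathrm{Var}\big(g(\omega_i)\mid \omega_j,\ j\ne i\big)\ge c\,\mathrm{Var}\,g. \tag{1}$$

*Proof.* Draw $\xi\sim\mu$, a uniform thaw order for $\xi$, and a uniform $t\in\{0,\dots,L-r\}$. Give the $j$th position in the order the clock $t+j$.

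Fix a position $i$ and a bit $a$. By Lemma 3.2, the events "$\xi_i=a$ and $i$ is first" and "$\xi_i=a$ and $i$ is last" have positive probabilities independent of $L$. Call a clock $d$ *middle* if $r\le d\le L-r+1$. At a middle clock, the state $(a,d)$ has probability $1/(2(L-r+1))$, which exceeds $1/(2L)$ by $O(L^{-2})$. At any other clock one of the two events is impossible, so the probability is below $1/(2L)$ for large $L$.

Lowering the first clock or raising the last one preserves validity. Each middle state has mass $\Omega(1/L)$ available for either move. Using independent coins, move its excess to the non-middle clocks in proportion to their deficits. All marginals are now uniform.

Suppose that $g(\omega_i)$ is determined by the other states. The moves show that $g(a,d)$ does not depend on $d$. The two ends of an edge of $R$ in direction $i$ share a thaw order starting with $i$, so $g$ does not depend on $a$ either. Compactness gives (1). ∎

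Write $\mathrm{Inf}^\kappa_k(g)$ for the influence of coordinate $k$ on the noisy function $T_{1-\kappa}g$. For $\Delta(B)$-valued $g$, these influences are convex in $g$, are at most 1, and sum to at most $1/\kappa$.

**Lemma A.2.** *There is $\varepsilon'>0$ such that every $I$ as in Theorem 5.2 has the following test. It has a finite state set $\Omega$ and constants $\kappa,\tau>0$. It draws a constraint $C=R(x_1,\dots,x_r)$ of $I$ and one of finitely many distributions $\nu$ on valid tuples, each with uniform marginals.*

*For any finite set $K$, let $\mathbf s_1,\dots,\mathbf s_r\in\Omega^K$ have independent columns of law $\nu$. Suppose that functions $g_x:\Omega^K\to\Delta(B)$ satisfy $\mathrm{Inf}^\kappa_k(g_x)\le\tau$ for all $x,k$. Then independent samples from the $g_{x_i}(\mathbf s_i)$ form a tuple of $R^B$ with probability at most $\mathrm{val}_B(I)+O(\varepsilon)$.*

*Proof.* **The distributions.** Discard the constraints with $\mu_C(R)<1-\sqrt{\varepsilon'}$, which form at most a $\sqrt{\varepsilon'}$ fraction. Flexibility puts the center of the cube in the interior of the convex hull of $R$. Each remaining $\mu_C$ is therefore within $O(\sqrt{\varepsilon'})$ of a rational unbiased $\tilde\mu_C$ with support $R$: condition on $R$, and mix in a full-support distribution that cancels the bias.

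Apply Lemma A.1 twice. A fixed rational unbiased distribution with support $R$ gives $\sigma'_R$ with clocks in $[L_0]$. Here $L_0$ and the constant $c\le1$, which we take rational, depend only on $\Gamma$. The distributions $\tilde\mu_C$ give $\sigma_C$ with clocks in a common $[L]$.

Our clocks are strings in $[L_0]\times[L]^J$, with digits numbered $0,\dots,J$ and ordered lexicographically. Define two distributions on valid tuples, both with uniform marginals.

- In $\nu'_C$, the bits and digit 0 come from $\sigma'_R$. All later digits are independent and uniform.
- In $\nu_C$, choose $j\in[J]$ uniformly. The digits before $j$ are uniform and shared by all positions. The bits and digit $j$ come from $\sigma_C$. All later digits are independent and uniform.

**Covariances.** Let $H$ be the space of mean-zero functions on $\Omega$. Let $\Sigma(\nu)$ be the covariance operator of $\nu$ on $H^r$, whose diagonal blocks are identities. The distribution $\nu'_C$ inherits (1) with the same $c$. Hence $\Sigma(\nu'_C)\succeq c_0\,\mathrm{Id}$, where $c_0=c/r$.

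For $g\in H$, let $g_j$ be its conditional expectation given the bit and digits $0,\dots,j$. Put
$$\phi_x(g)=J^{-1/2}\bigoplus_{j=1}^J\sum_a\mathbf v_{x,a}\otimes g_{j-1}(a,\cdot).$$
Each $\phi_x$ is a contraction. Take the Gram operator of these maps over all variables of $I$, and raise its diagonal blocks to identities. This gives $\Sigma^0\succeq0$. Let $\Sigma^0_C$ be its restriction to the variables of $C$.

For unit vectors $g,h\in H$ and positions $i\ne i'$, the covariance under $\nu_C$ is $\mathbb E_j\,\mathbb E[g_j(\omega_i)h_j(\omega_{i'})]$. Since $\sum_j\|g_j-g_{j-1}\|^2\le1$, replacing $g_j,h_j$ by $g_{j-1},h_{j-1}$ costs at most $2J^{-1/2}$. Replacing $\tilde\mu_C$ by $\mu_C$ then gives $\langle\phi_{x_i}(g),\phi_{x_{i'}}(h)\rangle$. Thus
$$\|\Sigma(\nu_C)-\Sigma^0_C\|=O(J^{-1/2}+\sqrt{\varepsilon'}). \tag{2}$$

**The test.** Let $s_l=(c_0\varepsilon)^l$, $\gamma_l=\varepsilon s_{l-1}$ and $J'=\lceil\varepsilon^{-2}\rceil$. Choose $\varepsilon'\le\varepsilon^2$ and $J$ so that (2) is at most $\gamma_{J'}$. This choice does not depend on $I$. The test draws $C$ and $l\in[J']$ uniformly and uses $\nu=(1-\gamma_l)\nu_C+\gamma_l\nu'_C$. This distribution satisfies (1) with constant $\gamma_lc$.

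We use the invariance principle in the following form (Mossel, 2010, Lemma 6.2; Isaksson and Mossel, 2012, Theorem 3.6). Suppose $\nu$ satisfies (1). Write each $T_{1-\kappa}g_x$ as a multilinear polynomial in an orthonormal basis of $H$. Substitute Gaussians of covariance $\Sigma(\nu)$, independently in each column, and project the result onto $\Delta(B)$. If $\kappa$ and then $\tau$ are small enough, independently of $K$, this changes the acceptance probability by at most $\varepsilon$.

It remains to bound the acceptance probability for functions $G_x:H^K\to\Delta(B)$ of Gaussian inputs. Let $U_sG(y)=\mathbb E\,G(\sqrt{1-s}\,y+\sqrt s\,y')$. Since $\Sigma(\nu)\succeq s_l\,\mathrm{Id}$, we may equivalently use the functions $U_{s_l}G_x$ and the covariance
$$\tilde\Sigma=\frac{\Sigma(\nu)-s_l\,\mathrm{Id}}{1-s_l},\qquad\text{where }\|\tilde\Sigma-\Sigma^0_C\|=O(\gamma_l).$$

The Hermite multipliers of $U_s$ are monotone in $s$, so $\sum_l\|U_{s_l}G_x-U_{s_{l-1}}G_x\|^2\le1$. Replacing $U_{s_l}$ by $U_{s_{l-1}}$ therefore costs $O(\varepsilon)$ on average over $l$.

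The components of $U_{s_{l-1}}G_x$ have gradients of norm at most $s_{l-1}^{-1/2}$. Interpolate linearly from $\tilde\Sigma$ to $\Sigma^0_C$. The diagonal blocks agree, so the derivative contains only products of gradients of two different factors. The total change is $O(\gamma_l/s_{l-1})=O(\varepsilon)$.

Finally, $\Sigma^0$ defines one Gaussian vector for all variables of $I$ together, and hence a random assignment of $I$. Its expected value on the retained constraints is at most $\mathrm{val}_B(I)+O(\varepsilon)$. ∎

## B A gadget that is stable everywhere

OpenAI (2026a) state property 2 below for a random point. We need it at every point, so we go through their construction and its analysis.

**Lemma B.1.** *For every $p\in(0,1)$ there is $d$ with the following property. There are $\mathbb F_2$-spaces $K\subseteq V$ with $K$ arbitrarily large, a map $\Phi:V\to K$, and a rational distribution $\lambda$ on $V$, such that:*

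1. *$\Phi(x+k)=\Phi(x)+k$ for all $x\in V$ and $k\in K$.*
2. *For every $x\in V$, $\Pr_{a\sim\lambda}[\Phi(x+a)\ne\Phi(x)]\le p$.*
3. *If a subspace of $V^*$ restricts to $K$ with dimension at least $d$, it annihilates $a\sim\lambda$ with probability at most $3/4$.*

*Proof.* Let $\mathbb F$ have characteristic 2 and large order $q$. Put $\vartheta=1/(q^2+q+1)$ and $Q(x)=(x_2x_3,x_1x_3,x_1x_2)$. For each of the $1/\vartheta$ lines $A\subset\mathbb F^3$ through the origin, let
$$U_A=\{(a,Q(a)+h):a\in A,\ h\in A^\perp\}.$$
This is an $\mathbb F_2$-space of size $q^3$, and these spaces span $\mathbb F^3\times\mathbb F^3$.

At level 0, let $V=K=\mathbb F^3$, $\Phi=\mathrm{id}$, and $\lambda$ uniform. For the next level, take one copy of the gadget for each pair $(A,M)$, where $M:K\to U_A$ is an $\mathbb F_2$-isomorphism. Form the direct sum of the copies of $V$. Quotient it by the kernel of the map $(k_{A,M})\mapsto\sum Mk_{A,M}$ on the copies of $K$. The quotient contains $\mathbb F^3\times\mathbb F^3$, and the new $K$ is $0\times\mathbb F^3$. The new map sends $(z_{A,M})$ to $y+Q(x)$, where $(x,y)=\sum M\Phi(z_{A,M})$. The new noise acts in one uniform copy. Property 1 follows by induction.

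**Stability.** We claim that at level $n$ and at every point, the change in $\Phi$ is nonzero with the same probability $p_n$, and is then uniform on $K\setminus0$.

If the output of copy $(A,M)$ changes, then by induction $(x,y)$ changes by a uniform nonzero element $(a,Q(a)+h)$ of $U_A$. The new output changes by $h+x\times a$. For a uniform element of $U_A$, this is uniform on $A^\perp$ whatever $x$ is. Every nonzero vector lies in equally many planes $A^\perp$. The claim follows, with $p_{n+1}/p_n=(1-q^{-2})/(1-q^{-3})=1-\vartheta$. We stop at level $n=\lceil\vartheta^{-1}\ln(1/p)\rceil$.

**Rank loss.** Identify $K^*$ with $\mathbb F^3$ by the trace form. Let $S\subseteq K^*$ have dimension $j\le d$, and lift it linearly to $V^*$. On $\mathbb F^3\times\mathbb F^3$, the lift of $z$ is $\mathrm{Tr}(g(z)\cdot x+z\cdot y)$ for an additive map $g$. For $z\ne0$, it vanishes on $U_A$ exactly when $z\in A$ and
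$$(g(z)\cdot z)^2=z_1z_2z_3. \tag{3}$$
Call $S$ *generic* if its nonzero elements lie on distinct lines and, for every additive $g$, at most $3j$ of them satisfy (3).

A random $S$ is generic with probability $1-O_d(1/q)$. To see this, treat a basis $z^1,\dots,z^j$ as indeterminates and write $z^t=\sum t_iz^i$. Fix a set $\mathcal T$ of $3j+1$ nonzero vectors $t\in\mathbb F_2^j$. The equations (3) for $t\in\mathcal T$ are linear in the $3j$ unknowns $g(z^i)_s^2$. Their columns are the functions $t\mapsto t_i(z^t_s)^2$, which are quadratic in $t$ over the field of squares of rational functions.

Suppose the span of these columns contained all monomials in $t$ of degrees 1 to 3. It would then be closed under multiplication by each $t_i$, and so contain all functions on $\mathcal T$. Its dimension is too small for this. Hence some combination of the equations, with square polynomial coefficients, cancels the left sides but not all these monomials. Its right side is a nonzero polynomial, since the products $z_1^iz_2^{i'}z_3^{i''}$ are linearly independent over the squares. Now apply the Schwartz–Zippel lemma to these polynomials and to the minors that express non-proportionality.

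Let $j_A$ be the rank of the lift on $U_A$, and let $H_j$ be the $j$th harmonic number. For generic $S$, the rank drops by at most one, and does so on at most $3j$ lines. Thus $\mathbb E_A[H_j-H_{j_A}]\le3\vartheta$. For any $S$, this loss is at most $2^d\vartheta H_d$. For large $q$, its maximum over lifts is therefore at most $4\vartheta$ on average over $S$.

**Detection.** Let $D_n(S)$ be the least probability, over lifts at level $n$, that the lift does not annihilate the noise. Given $A$, the random $M$ makes the subspace passed to the copy uniform of dimension $j_A$. Also $D_0(S)=1-2^{-j}\ge H_j/(2H_d)$. Induction gives $\mathbb E_SD_n(S)\ge(H_j-4\vartheta n)/(2H_d)$. For an arbitrary $S$ of dimension $d$, one more step gives
$$D_n(S)\ge\frac{H_d-2^d\vartheta H_d-4\vartheta(n-1)}{2H_d}.$$
This is at least $1/4$ if $H_d\ge16\ln(1/p)$ and $2^d\vartheta\le1/4$. ∎

## C Outer games

An *outer game* is a distribution on pairs $(e,v)$, with label sets $X_e,X_v$ and a surjection $X_e\to X_v$ for each pair. Its value is the largest probability that a labeling respects the surjection. Each $e$ and $v$ also has a space $Y_e$ or $Y_v$ of $\mathbb F_2$-valued functions on its labels. We view $Y_v$ as a subspace of $Y_e$ by composition. We use two types of game.

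**Type N.** Here $Y_e$ and $Y_v$ contain all functions.

**Theorem C.1** (OpenAI, 2026b). *For every $\sigma>0$, it is NP-hard to distinguish value 1 from value at most $\sigma$, for games with fixed label sets in which every label of $v$ has exactly two preimages.*

**Type W.** Let $q$ be a large power of 2. Take $q$ groups of $n$ variables $v$, indexed by $\mathbb F_q$, with $X_v=\mathbb F_q$. Each of $Dn$ constraints $e$ contains one variable from each group and has
$$X_e=b_e+\{(\alpha+\beta i)_{i\in\mathbb F_q}:\alpha,\beta\in\mathbb F_q\}.$$
The game $\mathcal G_b$ draws $e$ and $v\in e$ uniformly. The spaces $Y_e,Y_v$ consist of the $\mathbb F_2$-affine functions. The game $\mathcal G_0$ has the same incidences and all $b_e=0$, so its value is 1. The next lemma is standard (compare Schoenebeck, 2008; Atserias and Dawar, 2019).

**Lemma C.2.** *For every $\sigma>0$ there are $q,D$ and $\gamma>0$ such that, for all large $n$, some $\mathcal G_b$ has value at most $\sigma$ and admits a nonempty family of* good *partial assignments with these properties. A good assignment satisfies every constraint inside its domain. Its restrictions are good. It has a good extension to every larger domain of size at most $\gamma n$.*

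*Proof.* Choose incidences and shifts uniformly. For a fixed assignment to the variables, a constraint has a label agreeing in $\sigma q/2$ places with probability at most $q^22^qq^{-\sigma q/2}\le\sigma/4$. For large $D$, Hoeffding's inequality and a union bound give value at most $\sigma$.

The probability that some $t$ constraints cover fewer than $(q-5/4)t$ variables is at most $\binom{Dn}{t}2^{qt}(t/n)^{5t/4}$. For small $\gamma$, the sum over $t\le4\gamma n$ is below $1/2$. Fix a game with both properties.

Every nonzero linear equation valid on $X_e$ involves at least three variables. A sum of such equations from $t\le4\gamma n$ distinct constraints therefore involves at least $3t-5t/2=t/2$ variables. For $|Z|\le\gamma n$, consider the sums that use at most $2\gamma n$ constraints and involve only variables of $Z$. By this bound they form a vector space, and each is determined by its left side. Call an assignment of $Z$ good if it satisfies them all. For $Z\subseteq Z'$, the equations for $Z'$ that involve only $Z$ are exactly those for $Z$. The claims follow by linear algebra. ∎

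## D The table game

### D.1 The construction

Fix a gadget, an outer game, integers $u$ and $m\ge4$, and a rational $\eta\in(0,1)$. Put
$$\iota=(2/|V|)^{\dim Y_e-1},\qquad \iota'=2^{\dim Y_v-\dim Y_e},\qquad w=\lceil m/(\iota\iota')\rceil,\qquad n_1=w\iota.$$

For $U=(e_1,\dots,e_w)$, let $Y_U$ be the space of functions $\sum_j\ell_j(z_j)$ on $\prod_j X_{e_j}$, where $\ell_j\in Y_{e_j}$. A *table* is a $V$-valued function $P\in V\otimes Y_U$. Its $j$th part $P_j$ is defined up to a constant, and statements about $P_j$ are read modulo constants.

A *center* $(U,P)$ consists of independent random $e_j$ and a uniform table. A *step* from it has two halves.

1. Draw *directions* $a_1,\dots,a_u\sim\lambda$ and uniform $\ell^1,\dots,\ell^u\in Y_U$. Set $P^*=P+\sum_i a_i\otimes\ell^i$.
2. For each $j$, draw *tags*: a uniform $k_j\in K\setminus0$ and a random neighbor $v_j$ of $e_j$. Draw $N_j:X_{e_j}\to\mathbb F_2$ with independent entries of mean $\eta/n_1$. In type W, put $N_j=0$ instead. Call $j$ *thin* if $P^*_j\in k_j\otimes Y_{e_j}$, and set $P'=P^*+\sum_{j\text{ thin}}k_j\otimes N_j$. Call $j$ *dropped* if $P'_j\in k_j\otimes Y_{v_j}$.

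The step ends at $(O,P')$. Here $O$ is $U$ with each dropped $e_j$ replaced by $v_j$, and $P'$ is viewed as a function on the labels of $O$. In expectation, $n_1$ coordinates are thin and at most $m+1$ are dropped.

**Observation D.1.** *Conditioned on $U$, the tags and $P'$, the variables $a_i,\ell^i,N_j$ keep their original law.*

Indeed, with all other choices fixed, $P\mapsto P'$ is a bijection. Note that $P'$ and the tags determine the thin and dropped coordinates.

### D.2 Soundness

A $K$-valued labeling $F$ of endpoints is *folded* if $F(O,P'+k)=F(O,P')+k$ for all $k\in K$. Its *collision probability* is the probability that two independent steps from a random center receive the same label.

**Lemma D.2.** *Let $(3/4)^u\le\delta/2$. For every $p$ and every gadget with $K$ large enough, there is $m$ such that for every $\eta$ there is $\sigma>0$ with the following property. If the outer game has value at most $\sigma$, every folded labeling has collision probability at most $\delta$.*

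It is essential that $m$ does not depend on $\eta$ or on the outer label sets. The proof uses shortcode expansion.

**Theorem D.3** (Khot et al., 2023; Barak et al., 2019; Ellis et al., 2023). *For every $\zeta>0$ there are $t$ and $\alpha>0$ such that the following holds when $\dim K$, and then $\dim Y$, are large enough. Suppose that adding $k\otimes\ell$, with $k,\ell$ uniform, keeps a uniform element of a nonempty set $A\subseteq K\otimes Y$ inside $A$ with probability at least $\zeta^2$. Then $A$ has density at least $\alpha$ on a coset of some $K'\otimes Y'$, where $K'$ and $Y'$ have codimension at most $t$.*

*Proof of Lemma D.2.* Suppose the collision probability exceeds $\delta$. For $c\in K$, let $h_c(U,P)$ be the probability that the second half of a step, started at $P^*=P$, ends with label $c$. We omit $U$ from the notation. Then $\sum_ch_c=1$ and $h_c(P+k)=h_{c+k}(P)$.

**Low rank.** Characters of $V\otimes Y_U$ are bilinear forms $S$. Averaging over the first half of a step multiplies $S$ by $\Pr_\lambda[S(a,\cdot)=0]^u$. This is at most $\delta/2$ if $S$ has rank at least $d$ on $K\times Y_U$. Let $\mathcal T$ average over adding a uniform $k\otimes\ell$ with $k\in K$. It multiplies a character of rank $j$ on $K\times Y_U$ by $2^{-j}$. By Parseval,
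$$\mathbb E_U\sum_c\langle h_c,\mathcal Th_c\rangle\ge2^{-d}\delta/2=:5\zeta.$$
Take $t,\alpha$ from Theorem D.3. Assume $2^t/|K|\le\alpha\zeta/2$, and put $\beta_0=\alpha\zeta/(2|K|^t)$.

**A large coefficient.** Define
$$\mathrm{bias}(U,P)=\max_{k,c,z}\big|\mathbb E_\ell\,h_c(P+k\otimes\ell)(-1)^{z(\ell)}\big|, \tag{4}$$
where $k\in K\setminus0$, $c\in K$, and $z\in Y_U^*$ satisfies $z(1)=1$. Let $\mathcal B$ be the union, over all $U$ and all subspaces $K'\subseteq K$, of the cosets of $K'\otimes Y_U$ with mean bias at least $\beta_0$. We claim that $\Pr[\mathcal B]>\zeta$.

Otherwise, put $A_c=\{h_c\ge\zeta\}\setminus\mathcal B$. Then $\mathbb E_U\sum_c\langle1_{A_c},\mathcal T1_{A_c}\rangle\ge\zeta$ and $\sum_c\Pr[A_c]\le1/\zeta$. So Theorem D.3 applies to some $A_c$ within some coset of $K\otimes Y_U$. It gives a coset $P_0+K'\otimes Y'$ that meets $A_c$ and on which $h_c$ has mean at least $\alpha\zeta$.

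Work on the larger coset $\mathcal R=P_0+K'\otimes Y_U$. Subtract from $h_c$ its average over constant shifts in $K'$, which is at most $1/|K'|\le\alpha\zeta/2$. The mean of the remainder on the smaller coset is at least $\alpha\zeta/2$, and is a signed sum of at most $|K|^t$ Fourier coefficients. Hence $h_c$ has, on $\mathcal R$, a coefficient of size at least $\beta_0$ at a form $S$ with $S(k,1)=1$ for some $k\in K'$. Taking $z=S(k,\cdot)$ shows that $\mathcal R$ has mean bias at least $\beta_0$. Thus $\mathcal R\subseteq\mathcal B$, although it meets $A_c$. This proves the claim.

By averaging, there are fixed $k,c$ and a constant $\beta\in(0,1/3)$ such that, with probability at least $\beta$, some $z$ makes the coefficient in (4) at least $\beta$ in size. The constant $\beta$ depends only on $\delta$ and the gadget. Choose $z$ by a fixed rule from $U$ and the coset $P+k\otimes Y_U$.

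Let $\mathcal J=\{j:P_j\in k\otimes Y_{e_j}\}$, and represent the coset by a table with $P_j=0$ for $j\in\mathcal J$. The size of $\mathcal J$ is binomial with mean $n_1\ge m$. With probability at least $\beta-4/m$, the functional $z$ exists and $|\mathcal J|\ge n_1/2$. Assume this in the next two paragraphs. Write $\ell=\sum\ell_j$ with independent uniform $\ell_j\in Y_{e_j}$. The coefficient equals $\mathbb EG$, where $G=1[F(O,P')=c](-1)^{z(\ell)}$ is a function of the independent blocks $(\ell_j,k_j,v_j,N_j)$.

**Short lists.** Let $z_j$ be the restriction of $z$ to $Y_{e_j}$. In type W, it is evaluation at one label, and we put $|z_j|=1$. In type N, it is summation over an odd set of labels, also denoted $z_j$. In this case $n_1\ge m2^{|X_e|/2}\ge2|X_e|$. If $j\in\mathcal J$ and $k_j=k$, the endpoint depends on $\ell_j$ and $N_j$ only through their sum. Therefore
$$\beta\le\mathbb E_{\rm tags}\prod_{j\in\mathcal J,\ k_j=k}(1-2\eta/n_1)^{|z_j|}\le\exp\Big(-\frac{\eta}{n_1|K|}\sum_{j\in\mathcal J}|z_j|\Big).$$
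In both types, at least three quarters of the $j\in\mathcal J$ have $|z_j|\le\Lambda:=8|K|\ln(1/\beta)/\eta$.

**Dropping one coordinate.** Let $E_{j,v}$ be the event that $k_j=k$, $v_j=v$, $N_j=0$ and $\ell_j\in Y_v$. Its probability is at least $\Pr[v\mid e_j]\,\iota'/(2|K|)$, and for fixed $j$ these events are disjoint. The conditional expectations of $G$ given single blocks have variances summing to at most 1. For uniform $j\in\mathcal J$ and a random neighbor $v$ of $e_j$, this gives
$$\mathbb E_{j,v}\big(\mathbb E[G\mid E_{j,v}]-\mathbb EG\big)^2\le\frac{2|K|}{\iota'|\mathcal J|}\le\frac{4|K|}{m}.$$
For large $m$, with probability at least $1/2$ over $(j,v)$,
$$|z_j|\le\Lambda\quad\text{and}\quad|\mathbb E[G\mid E_{j,v}]|\ge\beta/2. \tag{5}$$

**Decoding.** Now choose $j\in[w]$ first and condition on $j\in\mathcal J$. This reweights the previous experiment by $|\mathcal J|/n_1$, which changes probabilities by at most $m^{-1/2}$. For large $m$, (5) holds with probability at least $\beta/4$. In the new experiment, $j$, the other $e_i$ and $P$ are independent of $(e_j,v)$. Use them as shared randomness to label the outer game.

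To label $e$, set $e_j=e$ and choose a random element of $z_j$. To label $v$, consider the probability of label $c$ given $E_{j,v}$, as a function of $\ell$. It does not depend on $e_j$, because coordinate $j$ is dropped. It has at most $4/\beta^2$ Fourier coefficients of size at least $\beta/2$. Choose one at random, and then a random label from its $j$th component. Use arbitrary labels when these rules fail.

Under (5), the restriction of $z$ is on this list. Its $j$th component is nonempty, and each of its labels has a preimage in $z_j$. The outer value is thus at least $\beta^3/(16\Lambda)$. Choose $\sigma$ smaller than this. ∎

## E Repairing all faults (proof of Theorem 5.2)

Fix $I$ and its test from Lemma A.2. The remaining constants are chosen in the order
$$\delta,\ u,\ T,\ \theta,\ p,\ \text{gadget},\ m,\ \eta,\ \sigma,\ \text{outer label sets},\ w,\ s_0.$$

### E.1 The construction

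We first define a weighted instance $I_1$. Its variables are tuples $(x,O,P',\mathbf s)$, where $x$ is a variable of $I$, $(O,P')$ is an endpoint and $\mathbf s\in\Omega^K$. For $k\in K$, this tuple is identified with $(x,O,P'+k,\mathbf s(\cdot+k))$. To draw a constraint, run the test, draw a center, and take $r$ independent steps from it. Apply $R$ to the variables $(x_i,O_i,P'_i,\mathbf s_i)$.

Next we unravel $I_1$ into a random labeled tree. The root is a random constraint, joined to its variables. Each variable node receives $T-1$ further constraints. They are drawn independently, in proportion to weight, among the pairs (constraint, position) at which that variable occurs. Their other positions receive new variable nodes, and the process continues. A constraint node records all its random choices, so each edge carries one step.

A constraint *overflows* if one of its steps has more than $rn_1/\varepsilon$ thin coordinates or more than $m'=r(m+1)/\varepsilon$ dropped ones. By Markov's inequality, the root overflows with probability at most $2\varepsilon$. Removing all overflowing constraints leaves a forest.

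A *scenario* on a subtree assigns a tuple $z$ of outer labels to the tuple $U$ or $O$ of each node. Along each edge, the labels of $O$ must be the projection of those of $U$. An edge is an *error* if $\Phi(P'(z))\ne\Phi(P(z))$.

Let $b_0=(rT)^{2|\Omega|+2}$, which bounds the size of a ball of radius $2|\Omega|+1$. Let $\theta=b_0^{-2}$. The root is *bad* if it overflows, or if it lies in a subtree of the forest with $s$ edges, $s_0\le s\le(s_0+1)b_0$, on which some scenario has at least $\theta s$ errors.

The final instance is $I_2$. Its variables are the isomorphism types of labeled balls of radius $10s_0b_0$ around variable nodes. To draw a constraint, draw the tree and apply the relation of the root to the balls around its variables. Discard the constraint if the root is bad. These balls are distinct, because the $x_i$ are.

Each ball involves a bounded number of outer vertices. Hence $I_2$ and its rational weights can be listed in polynomial time. We multiply the weights by a large enough polynomial and round down to multiplicities. This preserves satisfiability and, by the next lemma, changes values by $O(\varepsilon)$.

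### E.2 Few constraints are discarded

**Lemma E.1.** *For suitable $p,\eta,s_0$, the root is bad with probability at most $3\varepsilon$.*

*Proof.* At most $(3rT)^s$ subtrees with $s$ edges contain the root. Fix one and expose it from the root. By Observation D.1, the directions and the $N_j$ on each edge have their original law, whichever way we cross the edge.

Call an edge *noisy* if $N_j(z_j)=1$ for some thin $j$. Put $\theta'=\min\{\theta/2,\ 1/\log_2|V|\}$.

*Scenarios with at least $\theta's$ noisy edges.* These occur only in type N. A scenario is specified by the labels at the root and by at most $2^{m'}$ choices per edge, since only dropped coordinates need a preimage. Fix these choices and the noisy edges. Given the past, an edge is noisy and free of overflow with probability at most $r\eta/\varepsilon$. The total probability is at most
$$|X_e|^w\,2^{(m'+1)s}\,(r\eta/\varepsilon)^{\theta's}. \tag{6}$$

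*Other scenarios with at least $\theta s$ errors.* At least $\theta s/2$ errors lie on edges that are not noisy. We track only the table values at the nodes, modulo $K$. Across such an edge, the value changes by a subset sum of $a_1,\dots,a_u$.

Fix the noisy edges, the error edges, all subsets, and the values at the root and after each noisy edge. There are at most $4^s2^{us}|V|^{1+\theta's}$ choices. The value at the near end of each edge is now determined by earlier directions. Since the gadget is stable at every point, an edge that is not noisy is an error with conditional probability at most $up$. The total probability is at most
$$|V|\,2^{(u+3)s}\,(up)^{\theta s/2}. \tag{7}$$

Choose $p$ so that $(3rT)^s$ times (7) is at most $|V|2^{-s}$. This choice does not depend on the gadget. After fixing the gadget and $m$, choose $\eta$ so that $(3rT)^s$ times (6) is at most $|X_e|^w2^{-s}$. Finally, choose $s_0$ so that the sum over $s\ge s_0$ is at most $\varepsilon$. ∎

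### E.3 Satisfiability

**Lemma E.2.** *If the outer game has value 1, then $I_2$ is satisfiable.*

*Proof.* A perfect outer labeling $z$ gives a scenario on every tree. Give the variable $(x,O,P',\mathbf s)$ the state $\mathbf s(\Phi(P'(z)))$. This respects the identification of variables. Call a constraint *faulty* if one of its edges is an error. At any other constraint, the states are one column of the test, so they form a valid tuple.

Work in the forest. Let $S$ be the smallest set of variable nodes with the following two properties.

- It contains all variables of faulty constraints.
- If it contains a variable of a non-faulty constraint, it contains all variables of that constraint with smaller clocks.

Fix each variable outside $S$ to the bit of its state. This satisfies every constraint that avoids $S$.

Now consider a constraint that meets $S$. We claim that each of its variables in $S$ can take either value in some satisfying tuple that respects the fixed variables. In a faulty constraint nothing is fixed, and $R$ has no constant position. In any other constraint, the positions in $S$ are an initial segment of a thaw order, which gives the claim.

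Form the graph on $S$ and the constraints that meet it. By the claim, each finite component can be satisfied by working outward from any node. Start at the center of the component, using the constraint end if the center is an edge, and always take the lexicographically first option. This rule is invariant under isomorphism. Apply it to the components with at most $s_0$ nodes, and set the remaining variables of $S$ to 0.

Clocks decrease along the chains that generate $S$. Every node of a component is therefore within distance $2|\Omega|+1$ of a faulty constraint. It follows that the value of each variable depends only on its ball, so we have defined an assignment of $I_2$.

Suppose that a root does not overflow and is unsatisfied. Its component then has more than $s_0$ nodes. Take $s_0+1$ connected nodes of it, including the root, and join each to a nearby faulty constraint. The resulting subtree has $s$ edges, where $s_0\le s\le(s_0+1)b_0$, and contains at least $(s_0+1)/b_0\ge\theta s$ faulty constraints. The same size bound holds after adding one error edge for each of them, since $b_0$ far exceeds the length of the added paths. Hence the root is bad, and its constraint was discarded. ∎

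### E.4 Soundness

**Lemma E.3.** *If the outer game has value at most $\sigma$, then $\mathrm{val}_B(I_2)\le\mathrm{val}_B(I)+O(\varepsilon)$.*

*Proof.* Take a $\Delta(B)$-valued assignment of $I_1$, evaluated with an independent sample at each position. It gives functions $g_{x,O,P'}$ on $\Omega^K$. At a center, let $g_x$ be their average over one step. The value at this center is the acceptance probability of the test on $(g_x)$.

Suppose that, at an $\varepsilon$ fraction of centers, some $x,k$ have $\mathrm{Inf}^\kappa_k(g_x)>\tau$. By convexity, a $\tau/2$ fraction of the steps from such a center have $\mathrm{Inf}^\kappa_k(g_{x,O,P'})\ge\tau/2$. At each endpoint, list the coordinates with influence at least $\tau/2$ for some $x$. Each list has size at most $l_0=2n_I/(\kappa\tau)$, where $n_I$ is the number of variables of $I$.

Translating the table by $k$ translates the list by $k$. Choosing one random list element per orbit, or any label if the list is empty, thus gives a folded labeling. By Jensen's inequality, its expected collision probability is at least $\varepsilon(\tau/2l_0)^2$. With $\delta$ smaller than this, Lemma D.2 gives a contradiction. Lemma A.2 now bounds the value of every such assignment by $v^*=\mathrm{val}_B(I)+O(\varepsilon)$.

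To pass to $I_2$, take $M$ copies of constraints of $I_1$, in exact proportion to their weights, with $M$ large and suitably divisible. Split the occurrences of each variable uniformly at random into groups of $T$, and treat each group as a new variable. A fixed $B$-assignment of the groups has expected value at most $v^*+o(1)$. Swapping two occurrences affects at most two constraints. By Azuma's inequality, a deviation of $\varepsilon$ has probability $\exp(-\Omega(\varepsilon^2M/r))$. There are at most $|B|^{rM/T}$ assignments. For $T$ large in terms of $\varepsilon,r,B$, this random instance therefore has value at most $v^*+2\varepsilon$ with probability $1-o(1)$.

As $M\to\infty$, the neighborhood of a random constraint converges in law to our labeled tree. Any assignment to balls can be applied to this instance, so its value at the root of the tree is at most $v^*+2\varepsilon$. Discarding bad roots costs $O(\varepsilon)$ by Lemma E.1. ∎

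Theorem C.1 and Lemmas E.2 and E.3 prove part 2 of Theorem 5.2, after rescaling $\varepsilon$.

### E.5 Indistinguishability

For part 1, let $f$ and $\tilde f$ be the instances $I_2$ built from $\mathcal G_0$ and $\mathcal G_b$. By Lemmas E.2 and E.3, only indistinguishability remains.

The *support* of a labeled ball or finite tree is the set of outer variables occurring in it, including those inside its $e_j$. Supports have bounded size. Let $g$ be good on a support. Translation by $g$ maps the label sets of $\mathcal G_0$ to those of $\mathcal G_b$ and commutes with projections. It therefore carries tables, steps and scenarios bijectively to their counterparts, and preserves errors, overflow and badness.

It also preserves probabilities. The incidences are the same, and uniform affine functions go to uniform affine functions. The total weight at a variable of $I_1$, which normalizes the tree process, is preserved too: extend $g$ separately to each $U$ that contributes to it.

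The duplicator maintains a good assignment $g$ on the supports of the pebbled balls, and restricts it when a pebble is lifted. For each possible support $Z$, the duplicator chooses a good extension $g_Z$ and maps the balls with support $Z$ by $g_Z$. Together these maps form a bijection between the variables of $f$ and $\tilde f$.

After each move, all pebbled balls are matched by a single good translation. This preserves equalities and the weights of constraints on pebbled tuples, and hence their rounded multiplicities. By Lemma C.2, the duplicator wins with $\Omega(n)$ pebbles. Both instances have size $n^{O(1)}$, so rescaling $n$ proves part 1. ∎
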